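# Sharp Space Bounds for Testing Symmetry, Halfspaces and Juntas

Claude

*Autonomous unpublished manuscript*

**Abstract**

Canonne, Chen, Pires, Pitassi and Servedio recently introduced the space complexity of property testing, where memory is bounded and the number of queries is not. We ask how far their bounds can be improved, and we find the leading constant for three of their five properties. For every fixed distance parameter $\varepsilon\le 1/100$, testing symmetry takes $\frac12\log n\pm O(1)$ bits, testing linear threshold functions takes $\log n\pm O(1)$ bits, and testing $k$-juntas with $k\le n^{0.99}$ takes $(\frac12\pm o(1))\log\binom nk$ bits. In each case both the upper and the lower bound improve. Our main tool is a general theorem: if a property with $2^{o(2^n)}$ members has a tester with $M\le 2^{n/7}$ states, then it is approximated by a class of VC dimension $O(M)$.

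With one-sided error, linearity takes $n/2\pm O(1)$ bits, while monotonicity and linear threshold functions take $\Theta(n)$. Two-sided error reduces the cost of linearity to at most $(\frac12-c)n$ bits for a constant $c>0$. For that problem our lower bound is $n/4-O(\log n)$, and the constant remains open.

## 1 Introduction

A property tester decides whether a function $f$ has a property or is far from having it. Canonne, Chen, Pires, Pitassi and Servedio [CCPPS26] proposed charging the tester only for what it remembers between queries. They determined this cost up to constant factors for symmetry, linear threshold functions (LTFs), juntas and linearity, and up to polylogarithmic factors for monotonicity.

A constant factor in the number of bits is a polynomial in the number of states. Their results therefore leave room for testers that work quite differently from the known ones. This paper concerns the following question:

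> *Exactly how much must a tester remember?*

### 1.1 Some motivating examples and questions

- The junta tester of [CCPPS26] stores $k$ candidate variables, which takes $\log\binom nk$ bits. The lower bound proved there is a twelfth of this. Must a junta tester ever hold the names of all the relevant variables?

- Their LTF tester stores the influential variables. Its number of states is a polynomial in $n$ whose degree grows with $1/\varepsilon$, whereas their lower bound is $\Omega(n^{1/12})$. What is the right degree, and does it depend on $\varepsilon$?

- The test of Blum, Luby and Rubinfeld [BLR93] stores a whole query, and so does the edge test for monotonicity. Neither ever rejects a function with the property. How much memory can be saved while keeping that guarantee?

### 1.2 The testing framework

We use the model of [CCPPS26] unchanged. A tester is a finite automaton whose state determines a distribution on queries. After drawing a query $x$, it picks its next state at random, with probabilities that may depend on the state, on $x$ and on $f(x)$. Its acceptance probability is the expected long-run fraction of time spent in accepting states. It has *one-sided error* if this probability is 1 whenever $f$ has the property. The *space* of an $M$-state tester is $\log M$.

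### 1.3 Main results

**Main Theorem:** *Fix $0<\varepsilon\le 1/100$. For all sufficiently large $n$, the least space of an $\varepsilon$-tester, with no limit on its number of queries, obeys the bounds in the last two columns of Table 1.*

| Property | From [CCPPS26] | Two-sided error | One-sided error |
|---|---|---|---|
| Symmetry (Thms. 8, 21) | $\frac1{12}\log n$ to $\log n$ | $\frac12\log n\pm O(1)$ | the same |
| LTFs (Thms. 11, 21, 24; Rem. 14) | $\frac1{12}\log n$ to $O(\log n)$ | $\log n\pm O(1)$ | $\Theta(n)$ |
| $k$-juntas (Thms. 10, 22) | $\frac1{12}\log\binom nk$ to $\log\binom nk$ | $\frac12\log\binom nk\pm O(k\log\log n)$ | the same |
| Linearity (Thms. 9, 15, 22, 24) | $n/7$ to $n$ | $\frac n4-O(\log n)$ to $(\frac12-c)n$ | $\frac n2\pm O(1)$ |
| Monotonicity (Thm. 24; Rem. 14) | $\tilde\Theta(\sqrt n)$ | not improved here | $\Theta(n)$ |

Table 1: Space in bits. The earlier constants are read from the proofs in [CCPPS26], omitting lower-order terms. Here $1\le k\le n^{0.99}$, the constant $c>0$ is absolute, and hidden constants may depend on $\varepsilon$.

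Thus symmetry takes $\Theta(\sqrt n)$ states and LTFs take $\Theta(n)$ states. An optimal junta tester has room for only about half of the description of the relevant variables. One-sided error is free for symmetry and juntas, costs a constant factor for linearity, and costs exponentially for LTFs.

The first two lower bounds follow from Theorem 19. It says that if $\ln|\mathcal P|\le 2^n/10^4$ and $\mathcal P$ has a tester with $M\le2^{n/7}$ states, then a single class of VC dimension $O(M)$ comes within distance $1/20$ of every member of $\mathcal P$. In particular, such a property can be learned to error $1/10$ from $O(M)$ uniform examples.

### 1.4 Discussion and future work

**The constant for linearity.** The junta bound and the one-sided linearity bound both suggest that linearity should take $n/2$ bits. Theorem 15 refutes this, but we do not determine the true constant.

**Running time.** The testers of Theorems 11 and 15 can make exponentially many queries before deciding. We do not know whether polynomially many queries suffice with the same space.

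### 1.5 Related work

The closest work is [CCPPS26]. We take from it the use of the Markov chain tree theorem and, in Section 6.4, the device of heavy points and good parities. We have not seen the companion manuscript that it announces.

Counting states is customary in finite-memory statistics [HC70, BOS22], and our use of long runs and rare transitions comes from Hellman and Cover [HC70]. Goldreich, Goldwasser and Ron [GGR98] showed that proper learning implies testing; Theorem 19 goes in the opposite direction. Its proof uses the value function of a robust Markov decision process [Iye05, NE05].

Section 6.4 adapts Forster's approach to sign-rank [For02] to hinge loss. Dimension measures based on that loss were studied in [KMS20]. Sums of powers of degree-one Fourier coefficients were used for LTF testing in [MORS10]. Our junta tester uses standard ways of locating relevant variables by queries (see, e.g., [BHL95]), and its split into halves is reminiscent of Spielman's meet-in-the-middle algorithm for sparse parities, reported in [KS06]. The interpolation idea in Theorem 15 is due to Alman and Williams [AW17], who used it to show that the Walsh–Hadamard matrix is not rigid.

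## 2 Technical Overview

### 2.1 Upper bounds

A query is handled by two states, the one before it and the one after it, and these can hold different information. Our junta tester enters a query knowing half of the description of the relevant variables. It guesses the other half during the query, forgets the first half, and checks the guess afterwards. A similar split gives $n/2$ bits for linearity.

To go below $n/2$, we write a parity as a low-degree polynomial plus an error supported on atypical points. A one-sided test checks every atypical point. The polynomial then measures the distance on the remaining points.

For LTFs we avoid storing any list of variables. Constantly many power sums of the degree-one Fourier coefficients suffice for the decision. Each is reflected in the probability that a run of $O(n)$ trials all succeed, and a run needs no counter beyond its current position.

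### 2.2 Lower bounds

The arguments of [CCPPS26] corrupt a yes-instance while approximately preserving all $M^2$ transition probabilities. We show that preserving $M$ linear inequalities is enough. They come from the value function of the tester when an adversary may perturb each transition slightly.

Linear programming duality now gives two alternatives. Either many values of $f$ can be flipped without violating the inequalities, which fools the tester, or a linear combination of the inequalities predicts $f$ at most points. The predictor is described by $4M$ real parameters, and this bounds the VC dimension.

There are too few parities for that bound to be useful for juntas or linearity. For them we apply duality to the $M^2$ transitions, obtaining predictors that all lie in one space of dimension $M^2$. We then show that this dimension must be large.

## 3 Preliminaries

Let $X=\{0,1\}^n$ and $N=2^n$. Throughout, $n$ is sufficiently large, $\log$ has base 2, and $t_+=\max(t,0)$. Boolean functions take values in $\{\pm1\}$, and $\operatorname{sign}(0)=1$. The distance $d(f,g)$ is the fraction of points where $f\ne g$.

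The linear functions are $\chi_a(x)=(-1)^{a\cdot x}$. Write $\chi_i(x)=(-1)^{x_i}$, $\hat f(0)=\mathbf E f$, and $\hat f(i)=\mathbf E[f\chi_i]$ for $i\in[n]$. The *Chow vector* of $f$ is $\hat f=(\hat f(0),\dots,\hat f(n))$. An LTF is the sign of $\ell_w=w_0+\sum_iw_i\chi_i$. A function is symmetric if it depends only on the Hamming weight $|x|$, and is a $k$-junta if it depends on at most $k$ variables.

Call $\mathcal P$ *sparse* if $\ln|\mathcal P|\le N/10^4$. All five properties are sparse. This is immediate for linearity, symmetry and $k$-juntas with $k\le n^{0.99}$. There are $2^{O(n^2)}$ LTFs by Chow's theorem, and at most $3^{\binom n{\lfloor n/2\rfloor}}$ monotone functions [Han66].

Norms of functions refer to the uniform probability measure, and norms of vectors to counting measure. Besides standard concentration inequalities, we use the following results.

**Fact 1** (Hypercontractivity [O'D14, Theorem 9.21]). If $r:X\to\mathbb R$ has degree at most $k$ and $q\ge2$, then $\|r\|_q\le q^{k/2}\|r\|_2$.

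**Fact 2** ([OS11]; [DDFS14, Theorem 7]). For every $\alpha>0$ there is $\kappa>0$, independent of $n$, with the following property. If $h$ is an LTF, $g:X\to[-1,1]$, and $\|\hat h-\hat g\|_2\le\kappa$, then $\mathbf E|h-g|\le\alpha$.

**Fact 3** (Mean central limit theorem; see [Gol10]). If $\varphi$ is 1-Lipschitz, $v\in\mathbb R^n$, and $G$ is a standard Gaussian, then $|\mathbf E\varphi(\sum_iv_i\chi_i)-\mathbf E\varphi(\|v\|_2G)|=O(\|v\|_\infty)$.

**Fact 4.** (a) A list of $t\ge k$ real polynomials of degree at most $d$ in $k$ variables has at most $(8edt/k)^k$ sign patterns in $\{-,0,+\}^t$ [War68, GJ95]. (b) A class of VC dimension $D\ge1$ has at most $2^{O(D)}$ members at pairwise distance at least $1/10$ [Hau95].

**Fact 5** ([CLM+15, Lemma 1]). Let $A$ be a real matrix with $R$ columns and let $\ell>0$. There is a diagonal matrix $W$ with entries in $[0,1]$, at most $R/\ell$ of whose diagonal entries differ from 1, such that the orthogonal projection onto the column space of $WA$ has all diagonal entries at most $\ell$.

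## 4 The Bounded-Memory Model

### 4.1 Memory-bounded testers

**Definition 6** ([CCPPS26]). An $M$-state tester has states $[M]$, initial state 1, and a set $\mathrm{Acc}$ of accepting states. In state $u$ it draws a query $x$ from a distribution $\mathcal Q_u$. On receiving the answer $b$, it moves to $v$ with probability $\mathcal M_u(x,b,v)$. Put
$$\delta_{uv}(x,b)=\mathcal Q_u(x)\mathcal M_u(x,b,v),\qquad \mathcal A_f(u,v)=\sum_x\delta_{uv}(x,f(x)),$$
$$\operatorname{acc}(f)=\lim_{T\to\infty}\frac1T\sum_{t<T}(\mathcal A_f^t\mathbf 1_{\mathrm{Acc}})_1 .$$
It is an *$\varepsilon$-tester* for $\mathcal P$ if $\operatorname{acc}(f)\ge2/3$ for $f\in\mathcal P$ and $\operatorname{acc}(f)\le1/3$ whenever $d(f,\mathcal P)\ge\varepsilon$.

Our algorithms "accept" or "reject" by entering an absorbing state. All other states are accepting. A step that needs no query ignores its answer.

### 4.2 A Markov chain result for lower bounds

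For a stochastic matrix $Q$ and $0<\tau<1$, define the *discounted value*
$$\operatorname{val}_\tau(Q)=\tau\sum_{t\ge0}(1-\tau)^t(Q^t\mathbf 1_{\mathrm{Acc}})_1.$$
Cesàro convergence implies Abel convergence, so $\operatorname{val}_\tau(\mathcal A_f)\to\operatorname{acc}(f)$ as $\tau\to0$. The following variant of [CCPPS26, Lemma 10] is proved in Appendix A.

**Lemma 7.** *If $M\times M$ stochastic matrices satisfy $|Q'-Q|\le Q/(100M)$ entrywise, then $\operatorname{val}_\tau(Q')\ge0.98\operatorname{val}_\tau(Q)$.*

## 5 Upper Bounds

In this section $\varepsilon>0$ is any constant.

### 5.1 Space upper bounds for symmetry and one-sided linearity

**Theorem 8.** *Symmetry has a one-sided $\varepsilon$-tester with $O(\sqrt n)$ states.*

*Proof.* Choose $O(\sqrt n)$ middle layers that contain a $1-\varepsilon/2$ fraction of $X$. Repeatedly query a uniform $x$. If it lies in a chosen layer, store $(|x|,f(x))$, query a fixed point of that layer, and reject if the answers differ. A symmetric function is never rejected. An $\varepsilon$-far function is nonconstant on some chosen layer, so it is rejected with probability 1. □

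**Theorem 9.** *Linearity has a one-sided $\varepsilon$-tester with $O(2^{n/2})$ states that decides after $O(1)$ queries.*

*Proof.* Split the input into halves $(y,z)$. Run the BLR test on each of $f(\cdot,0)$ and $f(0,\cdot)$, and test the identity $f(y,z)=f(y,0)f(0,z)$ at a uniform point.

For the last test, query $(y,0)$ and store $y$ with the answer. Then query $(y,z)$ and keep only $z$ and the product of the two answers. Finally query $(0,z)$. Each of the three tests uses $n/2+O(1)$ bits, and linear functions always pass.

The BLR test rejects with probability at least the distance to linearity [BCH+96]. Hence, if each test rejects with probability below $\varepsilon/3$, then $f$ is at distance less than $\varepsilon$ from a linear function. Repeating the tests $O(1/\varepsilon)$ times proves the theorem. □

### 5.2 Space upper bound for k-juntas

**Theorem 10.** *For $1\le k\le n$, there is a tester with space $\frac12\log\binom nk+O(k+\log\log n)$ that has $\operatorname{acc}(f)=1$ for every $k$-junta and $\operatorname{acc}(f)=0$ for every other function.*

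*Proof.* A random map $h:[n]\to[k]$ is injective on a given $k$-set with probability at least $e^{-k}$. So there is a fixed family of $O(e^kk\log n)$ surjections such that every $k$-set is mapped injectively by one of them.

For $y\in\{0,1\}^k$, let $y\circ h=(y_{h(1)},\dots,y_{h(n)})$ and $f_h(y)=f(y\circ h)$. By exhaustive search, the tester finds and stores an $h$ in the family that maximizes the number of relevant variables of $f_h$. This takes $O(k+\log\log n)$ bits. If $f$ is a $k$-junta, this $h$ is injective on its relevant variables.

Give the elements of each bucket $h^{-1}(j)$ distinct labels of length $\lceil\log|h^{-1}(j)|\rceil$. Let unused labels refer to an arbitrary element of the bucket. A concatenation of $k$ labels then specifies one variable per bucket. By concavity, its length is
$$\Lambda\le k\log(n/k)+k\le\log\tbinom nk+k.$$

Define $\sigma(f)\in\{0,1\}^\Lambda$ as follows. If $f_h$ does not depend on $y_j$, the $j$th label is all zero. Otherwise take the first $y$ at which $f_h$ is sensitive to $y_j$. In $y\circ h$, flip the variables of bucket $j$ whose labels have $t$th bit 1. The $t$th bit of the $j$th label records whether $f$ changes.

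Any one bit of $\sigma(f)$ can be computed with $O(k+\log\log n)$ bits of memory. If $f$ is a $k$-junta, the variables specified by $\sigma(f)$ include all its relevant variables. The tester repeats the following round forever.

1. Compute and store the first half of $\sigma(f)$.
2. Query a uniform $x$. In the same transition, guess the second half uniformly, and let $y$ list the values of $x$ on the specified variables. Keep only $h$, the guess, $y$ and $f(x)$.
3. Compare the guess with the second half of $\sigma(f)$, one bit at a time. If it is correct and $f(x)\ne f_h(y)$, reject.

The space is $\Lambda/2+O(k+\log\log n)$, and a $k$-junta is never rejected. For any other $f$, some $x$ violates $f(x)=f_h(y)$ under the correct guess, since the right side is a $k$-junta in $x$. Each round then rejects with the same positive probability. □

### 5.3 Space upper bound for LTFs

**Theorem 11.** *LTFs have an $\varepsilon$-tester with $O(n)$ states.*

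Put $p_0(f)=\hat f(0)$, and for $j\ge1$ put $p_j(f)=\sum_{i=1}^n\hat f(i)^{2j}\in[0,1]$. We need two lemmas.

**Lemma 12.** *For fixed $j\ge0$ and $\eta>0$, a procedure with $O(n)$ states halts almost surely and, with probability at least $1-\eta$, estimates $p_j(f)$ to within $\eta$. It has $O(1)$ possible outputs.*

**Lemma 13.** *There are $K$ and $\eta>0$, depending only on $\varepsilon$, with the following property. If $h$ is an LTF and a Boolean function $f$ satisfies $|p_j(f)-p_j(h)|\le\eta$ for $0\le j\le K$, then $f$ is at distance less than $\varepsilon$ from some LTF.*

*Proof of Theorem 11.* Estimate $p_0(f),\dots,p_K(f)$ to within $\eta/2$, with total failure probability at most $1/3$. Accept exactly when some LTF has all its values within $\eta/2$ of the estimates. This decision is hard-wired, and storing the estimates multiplies the number of states by a constant. □

*Proof of Lemma 12.* For $j=0$, average constantly many samples. For $j\ge1$, assume $\eta<1$ and let $\kappa=\eta/4$.

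A *trial* for coordinate $i$ multiplies $2j$ independent samples of $f(x)\chi_i(x)$ to obtain a sign $\xi$, and then succeeds with probability $(1+\kappa\xi)/2$. A *run* performs $r$ trials for each coordinate in turn and stops at the first failure. It uses $O(rn)$ states. All its trials succeed with probability $2^{-rn}e^{r\kappa p}$, where
$$p=\frac1\kappa\sum_{i=1}^n\ln\big(1+\kappa\hat f(i)^{2j}\big).$$
Since $t-t^2/2\le\ln(1+t)\le t$ for $t\ge0$, we have $p\in[0,1]$ and $|p-p_j(f)|\le\kappa/2$.

To compare $p$ with a threshold $t\in[0,1]$, repeatedly toss a fair coin. On heads, attempt a run and answer "above" if it succeeds. On tails, answer "below" with probability $2^{-rn}e^{r\kappa t}$. The first answer is "above" with probability
$$\frac1{1+e^{-r\kappa(p-t)}}.$$

Make this comparison for each multiple $t$ of $\kappa$ in $[0,1]$. For a large enough constant $r$, with probability at least $1-\eta$ every comparison with $|p-t|\ge\kappa$ is correct. Output the largest threshold answered "above", or 0 if there is none. The output is then within $2\kappa$ of $p$. □

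*Proof of Lemma 13.* Permuting or negating the variables of either function changes neither the hypothesis nor the conclusion. So assume that the degree-one coefficients of both $f$ and $h$ are nonnegative and nonincreasing.

Let $\phi(t)=\max(|t|,1)-t$, and define
$$\operatorname{Loss}_f(w)=\mathbf E\,\phi(f\ell_w)=\mathbf E\max(|\ell_w|,1)-\langle w,\hat f\rangle .$$
We have $\mathbf 1[t\le0]\le\phi(t)\le2(1-t)_+$. It therefore suffices to find a vector whose loss for $f$ is below $\varepsilon$.

*Step 1: a bounded vector with small loss for $h$.* By Fact 2 there is $B=B(\varepsilon)$ such that every $g:X\to[-1,1]$ satisfies
$$\mathbf E[h(h-g)]=\mathbf E|h-g|\le\varepsilon/2+B\|\hat h-\hat g\|_2.$$
The minimax theorem gives a single $w$ with $\|w\|_2\le B$ such that $\mathbf E[(h-\ell_w)(h-g)]\le\varepsilon/2$ for all such $g$. Take $g=-h$ where $h\ell_w<1$, and $g=h$ elsewhere. Then
$$\operatorname{Loss}_h(w)\le2\,\mathbf E(1-h\ell_w)_+\le\varepsilon/2.$$
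Replacing $w_1,\dots,w_n$ by their absolute values in nonincreasing order preserves the law of $\ell_w$ and does not decrease $\langle w,\hat h\rangle$. We may thus assume $0\le w_i\le B/\sqrt i$ for $i\ge1$.

*Step 2: the large coefficients agree.* Nonincreasing nonnegative sequences $(a_i)$ with $\sum a_i^2\le1$ form a compact set under coordinatewise convergence. On it, $\sum a_i^{2j}$ is continuous for each $j\ge2$, because $a_i^{2j}\le i^{-2}$. These sums also separate points. Indeed, if $a$ and $b$ first differ at $t$, with $a_t>b_t$, then $\sum_{i\ge t}b_i^{2j}\le b_t^{2j-2}<a_t^{2j}$ for large $j$.

By compactness, finitely many of these sums, known accurately enough, determine the first $k$ entries to any desired accuracy. Fix a large constant $k$ and let $T=\{i\in[n]:i>k\}$. Using also $p_0$ and $p_1$, we can choose $K$ and $\eta$ so that the hypothesis implies
$$\sum_{i\notin T}(\hat f(i)-\hat h(i))^2\le\frac1k,\qquad\big|\|\hat f_T\|_2-\|\hat h_T\|_2\big|\le\frac1{\sqrt k}.\tag{1}$$

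*Step 3: moving from $h$ to $f$.* If $\|\hat f_T\|_2\le k^{-1/4}$, then (1) gives $\|\hat f-\hat h\|_2=O(k^{-1/4})$. Hence $\operatorname{Loss}_f(w)\le\varepsilon/2+O(Bk^{-1/4})$.

Otherwise obtain $w'$ from $w$ by replacing $w_T$ with $\|w_T\|_2\,\hat f_T/\|\hat f_T\|_2$. By (1) and Cauchy–Schwarz,
$$\langle w',\hat f\rangle\ge\langle w,\hat h\rangle-2B/\sqrt k.$$
The vectors $w_T$ and $w'_T$ have equal length. Their entries are at most $Bk^{-1/4}$, since $\hat f(i)\le k^{-1/2}$ on $T$. Condition on the variables outside $T$ and apply Fact 3 to each vector. This shows that $\mathbf E\max(|\ell_w|,1)$ changes by $O(Bk^{-1/4})$. Hence $\operatorname{Loss}_f(w')\le\varepsilon/2+O(Bk^{-1/4})$.

In both cases the loss is below $\varepsilon$ once $k$ is large in terms of $\varepsilon$. □

**Remark 14.** With $O(n)$ bits, each $\hat f(i)$ can be computed exactly by enumerating $X$. The estimates above then become deterministic, so LTFs have a one-sided tester with space $O(n)$. So does monotonicity: query random edges forever and reject on a violation.

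### 5.4 Space upper bound for two-sided linearity

**Theorem 15.** *There is an absolute constant $c>0$ such that linearity has an $\varepsilon$-tester with space at most $(\frac12-c)n$.*

Define $a\in\{0,1\}^n$ by $(-1)^{a_i}=f(e_i)$, so that any bit of $a$ can be read with one query. It suffices to distinguish $f=\chi_a$ from $d(f,\chi_a)\ge\varepsilon$.

Fix a small absolute constant $\gamma>0$ and put $m=\lceil n/(4-2\gamma^2)\rceil$. Write $x=(y,z)$, viewing the first $2m$ bits as a string $y\in\Sigma^m$ over $\Sigma=\mathbb F_2^2$. Let $r\in\Sigma^m$ be the corresponding part of $a$ with the two bits of each letter exchanged. Let $a'$ be the rest of $a$.

For $u,v\in\Sigma$ we have
$$\omega(u,v):=u_1v_2+u_2v_1\equiv\mathbf 1[u\ne0]+\mathbf 1[v\ne0]+\mathbf 1[u\ne v]\pmod2.$$
Extend $\omega$ to strings by summing over positions. In this subsection $|y|$ counts nonzero letters, and $j(r,y)$ counts positions where $r$ and $y$ agree. Then
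$$\chi_a(y,z)=(-1)^{\omega(r,y)}\chi_{a'}(z)=(-1)^{|r|+|y|+m+j(r,y)}\chi_{a'}(z).\tag{2}$$
Call an integer $j$ *typical* if $|j-m/4|<\gamma m$. Call a pair $(r,y)$, or a point $(y,z)$, typical if $j(r,y)$ is.

A *box* is a pair $R=\prod_iR_i$, $Y=\prod_iY_i$, where for each $i$ the sets $R_i,Y_i\subset\Sigma$ have size two and are equal or complementary. They are thus cosets of the same one-dimensional subspace. Fix base points $r^\circ\in R$ and $y^\circ\in Y$. On $R\times Y$ we have $\omega(r+r^\circ,y+y^\circ)=0$, and so
$$\omega(r,y)=\omega(r,y^\circ)+\omega(r^\circ,y+y^\circ).\tag{3}$$

**Lemma 16.** *The atypical pairs in $\Sigma^m\times\Sigma^m$ are covered by at most $2^{(2-2\gamma^2)m}$ boxes.*

*Proof.* Fix an atypical $j$, and take a box with $R_i=Y_i$ at exactly $t=\min(2j,m)$ positions. Of all pairs with $j$ agreements, it contains the fraction
$$\varphi_j=\frac{\binom tj2^{-t}}{\binom mj3^{m-j}}.$$
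If $j\le m/2$, the numerator is at least $1/(m+1)$. The denominator equals $4^m\Pr[\mathrm{Bin}(m,1/4)=j]$, which is at most $4^me^{-2\gamma^2m}$. If $j>m/2$, then $1/\varphi_j=2^m3^{m-j}\le(2\sqrt3)^m$. In both cases $1/\varphi_j\le(m+1)4^me^{-2\gamma^2m}$.

Permute the positions, and the alphabet at each position, in the same way in both strings. These operations map boxes to boxes and act transitively on the pairs with $j$ agreements. By a union bound, $O(m/\varphi_j)$ random images of our box cover all those pairs with positive probability. Summing over $j$ proves the lemma for large $m$, since $e>2$. □

**Lemma 17.** *There is a polynomial $q(j)=\sum_{i\le d}q_i\binom ji$, with $d\le2\gamma m$, that equals $(-1)^j$ at every typical $j$ and satisfies $W:=\sum_{i\le d}\binom mi|q_i|\le2^{O(\gamma\log(1/\gamma)m)}$.*

*Proof.* Let the typical values be $j_0,\dots,j_0+d$, and set
$$q(j)=(-1)^{j_0}\sum_{i=0}^d(-2)^i\binom{j-j_0}i.$$
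The binomial theorem gives the required values. For integers $0\le j\le m$ we have $|q(j)|\le2^{d+1}\binom{2m}d$. As $q_i$ is the $i$th forward difference of $q$ at 0, it follows that $|q_i|\le2^{2d+1}\binom{2m}d$. The entropy bound on binomial coefficients finishes the proof. □

*Proof of Theorem 15.* The tester has two phases.

*Phase 1: atypical points.* Repeat the following round.

1. Store a uniformly random box from Lemma 16. Read $r$ one letter at a time to compute $\omega(r,y^\circ)$, and end the round if $r\notin R$.
2. Query a uniform $(y,z)$ with $y\in Y$. Using (3), move to a state that records only $z$ and the sign $f(y,z)(-1)^{\omega(r,y)}$.
3. Read $a'$ one bit at a time, and reject if this sign differs from $\chi_{a'}(z)$.

After each round that does not reject, go to Phase 2 with probability $2^{-3n}$. The space used is
$$\max\{(2-2\gamma^2)m,\ n-2m\}+O(\log n)\le(\tfrac12-\tfrac{\gamma^2}4)n+O(\log n).$$
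If $f=\chi_a$, Phase 2 is reached almost surely. If $f$ differs from $\chi_a$ at an atypical point, every round rejects with probability at least $2^{-2n}$, so Phase 2 is reached with probability at most $2^{-n}$. We may therefore assume that $f=\chi_a$ at all atypical points.

*Phase 2: typical points.* Define
$$\psi(y,z)=(-1)^{|r|+|y|+m}\,q(j(r,y))\,\chi_{a'}(z).$$
By (2), $\psi=\chi_a$ at typical points. Also, $\mu:=\mathbf E[\chi_a\psi]$ is the mean of $(-1)^jq(j)$ for $j\sim\mathrm{Bin}(m,1/4)$, so it does not depend on $a$. Consequently
$$\mathbf E[f\psi]=\mu-2d(f,\chi_a).$$
It suffices to estimate $\mathbf E[f\psi]$ to within $\varepsilon/2$ and accept if the estimate is at least $\mu-\varepsilon$.

We have $q(j(r,y))=\sum_{T\subseteq[m],\,|T|\le d}q_{|T|}\mathbf 1[y_T=r_T]$. Draw $T$ with probability $|q_{|T|}|/W$, and draw $(y,z)$ uniformly. Then
$$\operatorname{sign}(q_{|T|})\,\mathbf 1[y_T=r_T]\,(-1)^{|r|+|y|+m}\,\chi_{a'}(z)f(y,z)\in\{0,\pm1\}$$
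has mean $\mathbf E[f\psi]/W$.

To compute this sample, first store $T$, $r_T$, the parity of $|r|$ and the first half of $a'$. Query $(y,z)$, and keep only the second half of $z$ and the product of the factors already known. Finish by reading the second half of $a'$.

Averaging $O(W^2/\varepsilon^2)$ samples gives the estimate with probability at least $0.9$. Including the counters, this phase uses $n/4+O(\gamma\log(1/\gamma)n)$ bits, which is below $0.4n$ for small $\gamma$. The theorem follows with $c=\gamma^2/5$. □

## 6 Lower Bounds

In this section "tester" means $1/100$-tester. The bounds then hold for all smaller $\varepsilon$ as well.

### 6.1 A framework based on duality

In the following lemma, $c(x)$ records the effect on $R$ statistics of flipping the value at $x$.

**Lemma 18.** *Let $\mathcal P$ be sparse, let $f$ be Boolean, and let $c:L\to\mathbb R^R$, where $L\subseteq X$ and $R\le N$. Suppose that for all $i$ and $x$,*
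$$|c_i(x)|\le\gamma,\qquad\sum_{x\in L}c_i(x)_+\le\Gamma,\qquad\gamma(\Gamma+1)\le\frac1{10n}.$$
*Then at least one of the following holds.*

1. *There is $F\subseteq L$ with $\|\sum_{x\in F}c(x)\|_\infty\le1$ such that flipping $f$ on $F$ gives a function $g$ with $d(g,\mathcal P)\ge1/100$.*
2. *There is $\alpha\in\mathbb R^R$ with $\sum_{x\in L}(1-\alpha\cdot c(x))_+\le N/25$.*

*Proof.* By linear programming duality,
$$\max\Big\{\sum_xp(x):p\in[0,1]^L,\ \sum_xp(x)c(x)=0\Big\}=\min_\alpha\sum_{x\in L}(1-\alpha\cdot c(x))_+.$$
If the second alternative fails, take a feasible $p$ with sum above $N/25$. Put each $x$ in $F$ independently with probability $p(x)/2$.

For each $h\in\mathcal P$ and $x\in L$, we have $\Pr[g(x)\ne h(x)]\ge p(x)/2$. Hoeffding's inequality gives $\Pr[d(g,h)<1/100]\le e^{-2N/10^4}$. By sparsity, $d(g,\mathcal P)\ge1/100$ with probability $1-o(1)$.

The sum $\sum_{x\in F}c_i(x)$ has mean zero. Its variance is at most
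$$\frac\gamma2\sum_xp(x)|c_i(x)|=\gamma\sum_xp(x)c_i(x)_+\le\gamma\Gamma.$$
By Bernstein's inequality, its absolute value exceeds 1 with probability at most $2e^{-5n}$. A union bound over $i$ gives the first alternative. □

### 6.2 Few states imply small VC dimension

**Theorem 19.** *Suppose a sparse property $\mathcal P$ has a tester with $M\le2^{n/7}$ states. Then there is a class $\mathcal H$ of VC dimension $O(M)$ such that $d(f,\mathcal H)\le1/20$ for every $f\in\mathcal P$.*

The key step replaces the $M^2$ transition probabilities by $M$ inequalities. For $\beta,m\in\mathbb R^M$, define
$$w_u(x,b)=\sum_v\delta_{uv}(x,b)(\beta_v-m_u).$$
Every Boolean $g$ satisfies $\sum_xw_u(x,g(x))=(\mathcal A_g\beta)_u-m_u$.

**Lemma 20.** *If $\operatorname{acc}(f)\ge2/3$, there are $\beta,m\in\mathbb R^M$ with the following properties. Write $S_u=\sum_x|w_u(x,f(x))|$.*

1. *$\sum_xw_u(x,f(x))=0$ for all $u$.*
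2. *If $\sum_xw_u(x,g(x))\ge-S_u/(200M)$ for all $u$, then $\operatorname{acc}(g)>1/2$.*

*Proof.* There are finitely many Boolean functions, so we can fix $\tau$ with $|\operatorname{val}_\tau(\mathcal A_g)-\operatorname{acc}(g)|\le0.01$ for all $g$. Let $\eta=1/(100M)$. Let $U_u$ be the compact set of probability vectors $q$ with $|q_v-\mathcal A_f(u,v)|\le\eta\mathcal A_f(u,v)$ for all $v$.

The equations
$$\beta_u=\tau\mathbf 1_{\mathrm{Acc}}(u)+(1-\tau)\min_{q\in U_u}q\cdot\beta$$
have a solution, because their right side is a contraction in the maximum norm. Let $Q$ have the minimizers as its rows. Then $\beta=\tau\mathbf 1_{\mathrm{Acc}}+(1-\tau)Q\beta$, so Lemma 7 gives
$$\beta_1=\operatorname{val}_\tau(Q)\ge0.98\,(2/3-0.01)>0.64.$$
Set $m=\mathcal A_f\beta$. This gives the first property.

Now fix $u$. Put $\sigma_v=\operatorname{sign}(\beta_v-m_u)$ and $\bar\sigma=\sum_v\mathcal A_f(u,v)\sigma_v$. The vector
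$$q_v=\mathcal A_f(u,v)\big(1-\tfrac\eta2(\sigma_v-\bar\sigma)\big)$$
belongs to $U_u$. Since $\sum_v\mathcal A_f(u,v)(\beta_v-m_u)=0$, we obtain
$$(Q\beta)_u\le q\cdot\beta=m_u-\frac\eta2\sum_v\mathcal A_f(u,v)|\beta_v-m_u|\le m_u-\frac{S_u}{200M}.$$
The last step is the triangle inequality.

Any $g$ as in the second property therefore has $\mathcal A_g\beta\ge Q\beta$ entrywise. Hence $\beta\le\tau\mathbf 1_{\mathrm{Acc}}+(1-\tau)\mathcal A_g\beta$. Iterating gives $\operatorname{val}_\tau(\mathcal A_g)\ge\beta_1$, and so $\operatorname{acc}(g)>0.63$. □

*Proof of Theorem 19.* Let $\gamma=N^{-2/3}$. Given $\alpha,\beta,m,s\in\mathbb R^M$, define $z(x,b)\in\mathbb R^M$ by $z_u(x,b)=s_uw_u(x,b)$. Call $(x,b)$ *heavy* if $\|z(x,b)\|_2>\gamma/2$. Let $\mathcal H$ consist of the functions
$$h(x)=\begin{cases}-1&\text{if }(x,1)\text{ is heavy},\\ 1&\text{if }(x,-1)\text{ is heavy and }(x,1)\text{ is not},\\ \operatorname{sign}\big(\alpha\cdot(z(x,1)-z(x,-1))\big)&\text{otherwise.}\end{cases}$$
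For fixed $x$, this value is determined by the signs of three polynomials of degree at most four in the $4M$ parameters. By Fact 4(a), a shattered set of size $t\ge2M$ satisfies $2^t\le(24et/M)^{4M}$. Thus $\mathcal H$ has VC dimension $O(M)$.

Fix $f\in\mathcal P$, and take $\beta,m$ from Lemma 20. If $S_u>0$, set $s_u=200M/S_u$. If $S_u=0$, take $s_u$ so large that every pair with $w_u(x,b)\ne0$ is heavy. Then $\sum_x\|z(x,f(x))\|_1\le200M^2$. So the number of $x$ for which $(x,f(x))$ is heavy is at most
$$400M^2N^{2/3}\le N/100.$$

Let $L$ be the set of $x$ for which neither pair is heavy. Whatever $\alpha$ is, $h$ agrees with $f$ outside $L$ except at the points just counted. On $L$, put
$$c(x)=z(x,f(x))-z(x,-f(x)).$$
Lemma 18 applies with our $\gamma$ and $\Gamma=N\gamma$.

In its first alternative, $\sum_xz_u(x,g(x))=-\sum_{x\in F}c_u(x)\ge-1$. When $S_u>0$, this is the inequality required by Lemma 20. When $S_u=0$, that inequality holds because $w_u$ vanishes on $L$. Thus $\operatorname{acc}(g)>1/2$ although $g$ is $1/100$-far from $\mathcal P$, a contradiction.

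The second alternative gives $\alpha$ with $\alpha\cdot c(x)>0$ at all but $N/25$ points of $L$. At each point where this inequality holds, $h(x)=f(x)$. Hence $d(f,h)\le1/100+1/25=1/20$. □

### 6.3 Space lower bounds for symmetry and LTFs

**Theorem 21.** *Every tester for symmetry has $\Omega(\sqrt n)$ states, and every tester for LTFs has $\Omega(n)$ states.*

*Proof.* We may assume $M\le2^{n/7}$. Suppose $\mathcal P$ has $K$ members at pairwise distance at least $1/5$. Their approximations from Theorem 19 are at pairwise distance at least $1/10$, so Fact 4(b) gives $M=\Omega(\log K)$.

For symmetry, label the layers independently and uniformly. Each layer has measure $O(1/\sqrt n)$. By Hoeffding's inequality, two such functions are within distance $1/5$ with probability $e^{-\Omega(\sqrt n)}$. A union bound over pairs gives $K=2^{\Omega(\sqrt n)}$.

For LTFs, random choice gives $2^{\Omega(n)}$ vectors $w\in\{\pm1\}^n$ with pairwise Hamming distances in $[0.4n,0.6n]$. Consider the functions $\operatorname{sign}(\sum_iw_i\chi_i)$. Two of them, with vectors at distance $t$, have the form $\operatorname{sign}(U+V)$ and $\operatorname{sign}(U-V)$. Here $U$ and $V$ are independent sums of $n-t$ and $t$ uniform signs. The functions disagree when $|V|>|U|$. By the central limit theorem, this has probability $\frac2\pi\arctan\sqrt{t/(n-t)}\pm o(1)>1/5$. □

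### 6.4 Space lower bounds for k-juntas and linearity

**Theorem 22.** *For $1\le k\le n^{0.99}$, every $M$-state tester for $k$-juntas satisfies*
$$M^2>\frac{\binom nk}{16(8\log n)^k}.$$
*Every $M$-state tester for linearity satisfies $M^4>2^n/n^2$.*

Fix a tester for a sparse property $\mathcal P$, and assume $M^4\le N/n^2$. Let $\rho=\lfloor N/(20M^2)\rfloor$, so that $N/\rho\le40M^2$. For each transition $e\in[M]^2$ and answer $b$, let $H_{e,b}$ consist of $\rho$ points with the largest values of $\delta_e(x,b)$. The set $L$ of points outside these $2M^2$ sets has size at least $0.9N$. Call $a$ *good* if the mean of $\chi_a$ on every $H_{e,b}$ lies in $[-\frac12,\frac12]$.

**Lemma 23.** *Let $S$ be a nonempty set of good vectors $a$ with $\chi_a\in\mathcal P$, and write $\chi(x)=(\chi_a(x))_{a\in S}$. There is an orthogonal projection $\Pi$ on $\mathbb R^S$, of rank at most $M^2$ and with diagonal entries at most $2M^2/|S|$, such that*
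$$\Pr_x\big[\|\Pi\chi(x)\|_\infty>\tfrac12\big]\ge\tfrac12.$$

*Proof.* Define $D_x\in\mathbb R^{M^2}$ by $D_x(e)=\delta_e(x,1)-\delta_e(x,-1)$. Fix $a\in S$ and let $f=\chi_a$. At least $\rho/4$ points of $H_{e,b}$ have value $b$, so
$$\delta_e(x,b)\le4\mathcal A_f(e)/\rho\qquad\text{for all }x\in L.$$
For $x\in L$, set $c_e(x)=100Mf(x)D_x(e)/\mathcal A_f(e)$. If $\mathcal A_f(e)=0$, then $D_x(e)=0$ on $L$, and we set $c_e=0$. Lemma 18 applies with $\gamma=400M/\rho$ and $\Gamma=100M$, because $\gamma(\Gamma+1)=O(M^4/N)=O(n^{-2})$.

Its first alternative gives a far function $g$ with $|\mathcal A_g-\mathcal A_f|\le\mathcal A_f/(100M)$. Letting $\tau\to0$ in Lemma 7 would give $\operatorname{acc}(g)>1/3$, which is impossible. So there is $\lambda_a\in\mathbb R^{M^2}$ such that
$$\sum_{x\in L}(1-t_a(x))_+\le N/25,\qquad\text{where }t_a(x)=\chi_a(x)\,\lambda_a\cdot D_x.\tag{4}$$

Apply Fact 5, with $\ell=2M^2/|S|$, to the matrix with rows $\lambda_a$. It gives weights $\omega_a\in[0,1]$, at least half of them equal to 1, and a projection $\Pi$ with the stated rank and diagonal. For each $x$, the vector $y=(\omega_a\lambda_a\cdot D_x)_a$ lies in the range of $\Pi$. If $\|\Pi\chi(x)\|_\infty\le\frac12$, then
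$$\sum_a\omega_at_a(x)=\langle\Pi\chi(x),y\rangle\le\tfrac12\|y\|_1=\tfrac12\sum_a\omega_a|t_a(x)|.$$
Every real $t$ satisfies $3(1-t)_+\ge1+|t|-2t$. For such an $x$ it follows that
$$\sum_a\omega_a(1-t_a(x))_+\ge\tfrac13\sum_a\omega_a.$$
If the conclusion of the lemma failed, this would hold at $0.4N$ or more points of $L$. Summing over them contradicts (4), since $0.4/3>1/25$. □

*Proof of Theorem 22.* We begin with juntas. Put $B=\binom nk$, $C=(8\log n)^k$ and $q=2\log n$. Suppose $M^2\le B/(16C)$. Since $k\le n^{0.99}$, this implies $M^4\le N/n^2$. By Fact 1, every $r$ of degree at most $k$ satisfies
$$\|r\|_q\le2^{-k}\sqrt C\,\|r\|_2.\tag{5}$$

For one set $H=H_{e,b}$, let $\mu_a$ be the mean of $\chi_a$ on $H$, and put $r=\sum_{|a|=k}\mu_a\chi_a$. By Hölder's inequality, (5), and the bound $N/\rho\le n^{2k}$,
$$\|r\|_2^2=\mathbf E_{x\in H}\,r(x)\le(N/\rho)^{1/q}\|r\|_q\le\sqrt C\,\|r\|_2.$$
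So $\sum_{|a|=k}\mu_a^2\le C$, and at most $4C$ of these vectors have $|\mu_a|>\frac12$. In total, at most $8M^2C\le B/2$ vectors of weight $k$ fail to be good.

Apply Lemma 23 to the good vectors of weight $k$. Each function $(\Pi\chi(x))_a$ has degree at most $k$ and squared 2-norm $\Pi_{aa}\le1/(4C)$. By (5), its $q$-norm is at most $2^{-k-1}$. Markov's inequality and a union bound give
$$\Pr\big[\|\Pi\chi(x)\|_\infty>\tfrac12\big]\le B\,2^{-kq}\le n^{-k}.$$
This contradicts Lemma 23.

For linearity, suppose $M^4\le N/n^2$. Parseval's identity gives $\sum_{a\in\{0,1\}^n}\mu_a^2=N/\rho\le40M^2$ for each $H_{e,b}$. So at most $320M^4\le N/2$ vectors fail to be good. Apply Lemma 23 to the rest. By Cauchy–Schwarz, $(\Pi\chi(x))_a^2\le\Pi_{aa}\|\Pi\chi(x)\|_2^2$. Therefore
$$\mathbf E\|\Pi\chi(x)\|_\infty^2\le\frac{4M^2}N\operatorname{tr}\Pi\le\frac4{n^2},$$
which again contradicts the lemma. □

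### 6.5 Space lower bounds for one-sided error

**Theorem 24.** *Every one-sided tester for linearity has at least $\sqrt{2^n/7}$ states. Every one-sided tester for monotonicity, and every one-sided tester for LTFs, uses at least $n/6$ bits.*

**Lemma 25.** *Let $\mathbf f$ be a random member of a sparse property $\mathcal P$, with any distribution. Let $Z\subseteq X$ have size at least $N/2$, and put*
$$\theta=\max_{\emptyset\ne Y\subseteq Z}|Y|\cdot\Pr[\mathbf f\text{ is constant on }Y].$$
*Every $M$-state one-sided tester for $\mathcal P$ satisfies $M^2\ge N/(7\theta)$.*

*Proof.* Let $Y_{e,b}=\{x\in Z:\delta_e(x,b)>0\}$. For $f\in\mathcal P$, freeze every set $Y_{e,b}$ on which $f$ is constant. For each $e$ with $\mathcal A_f(e)>0$, also freeze one point $x$ with $\delta_e(x,f(x))>0$. Singletons show that $\theta\ge1$, so by averaging some $f$ has at most $3M^2\theta$ frozen points.

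If $M^2<N/(7\theta)$, more than $N/25$ points of $Z$ are unfrozen. Give them independent uniform values and leave $f$ unchanged elsewhere. As in Lemma 18, some outcome $g$ is $1/100$-far from $\mathcal P$.

Every positive entry of $\mathcal A_f$ stays positive in $\mathcal A_g$. Conversely, suppose an unfrozen $x\in Z$ has $\delta_e(x,b)>0$. Then $f$ is nonconstant on $Y_{e,b}$, so it takes the value $b$ there, and $\mathcal A_f(e)>0$. The two chains thus have the same transition graph.

The acceptance probability is 1 exactly when every reachable closed communicating class consists of accepting states. This condition depends only on the graph. So $\operatorname{acc}(g)=1$, a contradiction. □

*Proof of Theorem 24.* For linearity, take $Z=X$ and a uniform $\chi_a$. It is constant on $Y$ exactly when $a$ is orthogonal to the span of $Y+Y$. This span has at least $|Y|$ elements, so $\theta=1$.

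For the other two properties, draw $r\in X$ uniformly and use the monotone LTF
$$f_r(x)=\operatorname{sign}\Big(\sum_{i:r_i=1}(2x_i-1)\Big)=\operatorname{sign}\big(|x|-\Delta(r,x)\big),$$
where $\Delta$ is Hamming distance. Let $Z$ consist of the points whose weight is within $\sqrt n$ of $n/2$. By Chebyshev's inequality, $|Z|\ge3N/4$.

Fix a nonempty $Y\subseteq Z$. Let $Y'$ be the set of points at distance at least $D=n/2-\sqrt n$ from $Y$. If $f_r$ is constant on $Y$, then $r$ or its complement lies in $Y'$. Applying the bounded differences inequality to both tails of the distance from $Y$ gives $|Y||Y'|\le N^2e^{-D^2/n}$. Hence $\theta\le2Ne^{-D^2/n}$.

Lemma 25 now gives $M^2\ge e^{n/4-\sqrt n}/14$. Since $(\log e)/8>1/6$, the theorem follows. □

## A Proof of Lemma 7

Modify $Q$ so that at each step it returns to state 1 with probability $\tau$. The new chain has one closed communicating class, and $\operatorname{val}_\tau(Q)$ is the stationary probability of $\mathrm{Acc}$.

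We apply the Markov chain tree theorem of Leighton and Rivest (see [CCPPS26, Theorem 62]). It states that the stationary probability of $v$ is proportional to the total weight of the spanning trees directed toward $v$. The weight of a tree is the product of its $M-1$ transition probabilities.

Put $\eta=1/(100M)$. Replacing $Q$ by $Q'$ multiplies each transition probability of the modified chain by a factor in $[1-\eta,1+\eta]$. Therefore
$$\operatorname{val}_\tau(Q')\ge\Big(\frac{1-\eta}{1+\eta}\Big)^{M}\operatorname{val}_\tau(Q)\ge(1-2M\eta)\operatorname{val}_\tau(Q)=0.98\operatorname{val}_\tau(Q).\qquad\square$$
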